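\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\Lo}{\mathsf{Lo}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\esc}{\mathsf{esc}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Blk}{\mathsf{Blk}}
\newcommand{\Short}{\mathsf{Short}}
\newcommand{\fam}{\boldsymbol{\rho}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Almost all well-paced stochastic timed automata are fair}
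\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Almost-sure model-checking of a stochastic timed automaton reduces to a
finite graph problem when the automaton is almost-surely fair. This
hypothesis can fail with two clocks, and it was known for single-clock
and for weak reactive automata. We prove that in a \emph{well-paced}
automaton it can fail only if the lower and upper bounds of the guards
satisfy a short integer relation (or an upper bound is zero). Well-paced
automata have any number of clocks. They include the strongly non-Zeno
automata and those in which the edges leaving a location share their upper
bounds. Delay distributions must obey a uniform lower bound, as the uniform
and exponential ones do.

It follows that a well-paced automaton is almost-surely fair for all but a
fraction $O(1/H)$ of the choices of its constants in $\{1,\dots,H\}$. It
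also follows that \emph{every} well-paced automaton with $k$ clocks becomes
almost-surely fair when its guards are enlarged by any rational
$0<\delta<1/(2k+2)$. In these cases almost-sure and topological
satisfaction coincide, and model-checking against deterministic timed
automata is \PSPACE-complete. For strongly non-Zeno automata and untimed
deterministic specifications, the verdict is moreover the same for all
sufficiently small $\delta$, and computing it is \PSPACE-complete. An
example shows that well-pacedness cannot be dropped from the fairness and
counting theorems.
\end{abstract}

\section{Introduction}

\subsection*{Stochastic timed automata and fairness.}
A stochastic timed automaton is a timed automaton~\cite{AD94} whose delays
and edges are drawn at random. The model was introduced
in~\cite{BBBBG07,BBBBG08} as a way to disregard behaviours that need
infinite precision, and its theory is developed by Bertrand, Bouyer,
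Brihaye, Menet, Baier, Gr\"o{\ss}er and Jurdzi\'nski~\cite{BBB14}.

Their central result is conditional. Suppose that the automaton is
\emph{almost-surely fair}: with probability~$1$, every non-negligible edge
of the region automaton that is available infinitely often is taken
infinitely often. Then an $\omega$-regular property holds almost surely if
and only if it holds on a topologically large set of runs. The answer does
not depend on the distributions, and it can be read off a finite graph, the
\emph{thick graph}.

They establish the hypothesis for single-clock automata and for weak
reactive automata, in which delays as long as the largest constant keep
occurring. They refute it for a two-clock automaton, and leave the general
model-checking problem open. Neither class contains a system with several
clocks and a deadline in every state. For such systems it was not known
whether fairness is the rule or the exception.

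\subsection*{Overview of the contributions.}
We show that fairness is the rule, under two hypotheses. The first, called
(U), is a uniform version of the usual requirement that sets of delays of
positive measure have positive probability. The second is that the
automaton is \emph{well-paced} (Definition~\ref{def:paced}). This holds for
all strongly non-Zeno automata. It also holds for all automata, Zeno or
not, in which the edges leaving a location have the same upper bounds.
Runs that get blocked are sent to a sink.

Our main result, Theorem~\ref{thm:main}, says that a well-paced automaton
satisfying (U) is almost-surely fair unless its constants are
\emph{resonant}. Resonance is an arithmetic condition on the lower bounds,
the upper bounds and the number $k$ of clocks. Under the same two
hypotheses we derive the following.
\begin{enumerate}
\item[(i)] \emph{Almost all automata are fair.} If the $m$ constants of the
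  automaton are drawn independently from $\{1,\dots,H\}$, the probability
  of a resonance is at most $(m+1)^{4(k+1)^2}/H$
  (Theorem~\ref{thm:generic}).
\item[(ii)] \emph{Every automaton is fair under a small imprecision.}
  Enlarging the guards by any rational $0<\delta<1/(2k+2)$ removes all
  resonances (Theorem~\ref{thm:enlarge}).
\item[(iii)] \emph{Without resonance, the thick graph is correct.}
  Almost-sure and large satisfaction coincide, and are \PSPACE-complete,
  for \textsf{LTL} and for deterministic timed specifications with
  arbitrary constants (Theorem~\ref{thm:decide}).
\item[(iv)] \emph{The size of the imprecision need not be known.} For
  strongly non-Zeno automata and untimed deterministic specifications, the
  verdict is the same for all small enough $\delta$, and computing it is
  \PSPACE-complete (Theorem~\ref{thm:limit}).
\end{enumerate}
Item (iv) gives every strongly non-Zeno timed automaton a decidable
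almost-sure semantics that depends neither on the distributions
satisfying~(U) nor on the amount of imprecision.

Neither hypothesis on the automaton can be removed from the main theorem.
The unfair automaton of~\cite{BBB14} is well-paced and resonant, and
Proposition~\ref{prop:cex} gives unfair automata that are non-resonant but
not well-paced. An automaton with an equality guard is resonant until it is
perturbed, so our class does not contain the two classes of~\cite{BBB14}.

\subsection*{Resonances: the idea of the proof.}
A time-divergent run can be unfair only if the fractional parts of some
clocks come closer and closer. A transition whose date is drawn from a wide
interval works against this, since it creates a date unrelated to the
earlier ones. Convergence must therefore be sustained by very narrow
intervals. In the limit, such an interval is a single date $p$, obtained
both by adding a lower bound to an earlier date and by adding an upper
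bound to an earlier date. Freshly drawn dates take part in no such
coincidence. So the $k+1$ dates stored in one state must generate
infinitely many others by this rule, and this is what we call a resonance.

The main difficulty is that a loop can approach a deadline in unboundedly
many steps, and so create near-coincidences of its own. Well-pacedness is
used to control these loops.

\subsection*{Related work.}
The agreement of measure and category for finite systems is due to Varacca
and V\"olzer~\cite{VV06}. Bertrand, Bouyer, Brihaye and
Carlier~\cite{BBBC18} recast fairness in terms of decisiveness and obtain
approximation schemes, which they apply to reactive and single-clock
automata. The general multi-clock problem is listed as open
in~\cite{ABK16}.

The use of \emph{separated} states goes back to Alur, Courcoubetis and
Dill~\cite{ACD91}. The closest work to ours in method is that of
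Br\'azdil, Kr\v{c}\'al, K\v{r}et\'{\i}nsk\'y and
\v{R}eh\'ak~\cite{BKKR11}. They prove that separated states recur in
generalised semi-Markov processes, under a structural restriction on
fixed-delay events. Proposition~\ref{prop:sep} is an instance of the
argument in these papers. What is new here is the arithmetic reason for the
recurrence, in a model where guards can confine a delay to an arbitrarily
short interval.

Guard enlargement comes from robust verification~\cite{Pur00,DDMR08}, and
item (iv) uses a theorem of Bouyer, Markey and Sankur~\cite{BMS11}. The
rounding arguments in its proof descend from digitisation~\cite{HMP92}.
Converging cycles are studied through entropy in~\cite{ABD15}, and games
with randomly perturbed delays in~\cite{ORS14}. We add no noise to the
delays: our perturbed automata are ordinary stochastic timed automata. The
separation of lower-bound and upper-bound parameters is
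from~\cite{HRSV02}.

\subsection*{Organisation.}
Section~\ref{sec:prelim} recalls the model. The main theorem is stated in
Section~\ref{sec:res} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:appli} applies it to generic and to perturbed automata,
and Section~\ref{sec:algo} gives the algorithmic results. The more
technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Timed automata}
A timed automaton $\A$ has finite sets $L$ of labelled locations, $X$ of
clocks and $E$ of edges. We write $k=|X|\ge1$. An edge has a source, a
target, a set of clocks to reset and a guard. A guard is a conjunction of
\emph{lower bounds} $x>d$, $x\ge d$ and \emph{upper bounds} $x<c$,
$x\le c$, with constants in $\IN$. An equality counts as one bound of each
kind. We let $M$ be the largest constant, or $1$ if none is positive.
Rational constants are reduced to integers by a change of time unit. We
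omit invariants, since those of the source and target of an edge can be
moved into its guard.

A state $s=(\ell,v)$ is a location with a clock valuation, and $I(s)$ is
the set of delays after which some edge can be fired. If there is no such
delay, $s$ is \emph{blocking}. We then set $I(s)=\IR_+$ and give $s$ a
single unguarded edge to a sink location, which has an unguarded loop.
A state is \emph{bounded} if $I(s)$ is bounded. In that case it is not
blocking and $I(s)\subseteq[0,M]$. Otherwise $(M,\infty)\subseteq I(s)$.

We often use absolute time. A state reached at date $t$ has the \emph{reset
dates} $r_x=t-v(x)$, and its \emph{dates} are $t$ and the $r_x$. The
\emph{window} of an edge is the interval of dates at which it can be fired
next. If it is not empty, its endpoints are
\begin{equation}\label{eq:window}
  \max\bigl(t,\ \max(r_y+d)\bigr)\qquad\text{and}\qquad \min(r_x+c),
\end{equation}
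taken over the lower bounds with $d>0$ and over the upper bounds of the
edge. An infinite run is \emph{Zeno} if its dates are bounded.

\subsection{Stochastic timed automata}
A stochastic timed automaton adds a positive weight to each edge and a
probability distribution $\mu_s$ on $I(s)$ to each state, measurably in
$s$. A delay is drawn from $\mu_s$, and an enabled edge is then drawn in
proportion to its weight. An enabled edge is thus chosen with probability
at least some fixed $w_0>0$. We write $\Prob_s$ for the law of the run from
$s$.

Let $\lambda_s$ be the uniform distribution on $I(s)$ if $s$ is bounded
(discrete if $I(s)$ is finite), and the exponential distribution of rate
$1$ conditioned on $I(s)$ otherwise. As in~\cite{BBB14}, we always assume
that $\mu_s$ and $\lambda_s$ have the same null sets. Our additional
hypothesis makes one half of this requirement uniform in $s$.
\begin{description}
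\item[(U)] For every $\varepsilon>0$ there is $\eta>0$ such that, for every
  state $s$ and Borel set $D$, $\lambda_s(D)\ge\varepsilon$ implies
  $\mu_s(D)\ge\eta$.
\end{description}
This holds for the standard choice of uniform and exponential
distributions, with any rate in each location. It still holds if, whenever
$I(s)$ has positive length, $\mu_s$ is a continuous positive density
attached to the location and conditioned on $I(s)$.

We use L\'evy's zero--one law: the probability of an event given the first
$n$ transitions tends almost surely to its indicator. In particular,
consider the runs along which the conditional probability of a further
transition of some given kind is at least $\eta>0$ infinitely often. Almost
all of them have infinitely many such transitions.

\subsection{Specifications, the thick graph and fairness}
A \emph{specification} $\B$ is a deterministic complete timed automaton
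with a B\"uchi or Muller condition, which reads the delays and labels of a
run of $\A$. It is \emph{untimed} if it has no clock. In the product
$\A\ltimes\B$, the delay and the edge of $\A$ are drawn as in $\A$, and
$\B$ follows.

A \emph{region edge} from a region $q$ is an edge together with the clock
region in which it is fired. It is \emph{thick} if, from the states
$s\in q$, its set of delays has positive length or $I(s)$ is finite. The
\emph{thick graph} consists of the regions and the thick edges. Almost
every run follows it, and each of its finite paths has positive probability
from every state of its first region~\cite[Section~6]{BBB14}. Being
blocking depends only on the region, so our sink just adds edges to the
timed region automaton, on which the results of~\cite{BBB14} are proved.

A run is \emph{fair} if it takes infinitely often each thick edge whose
source it visits infinitely often. A fair run of the thick graph ends in a
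bottom strongly connected component (BSCC) and visits all of it infinitely
often. An automaton is \emph{almost-surely fair} if fair runs have
probability $1$ from every state. A specification is \emph{largely}
satisfied if the runs violating it are meagre for the topology
of~\cite[Section~4]{BBB14}. We use that notion only through the following
result.

\begin{thm}[{\cite[Section~6]{BBB14}}]\label{thm:source}
  If $\A\ltimes\B$ is almost-surely fair, the following are equivalent for
  each initial state: (a) $\A$ satisfies $\B$ almost surely; (b) $\A$
  largely satisfies $\B$; (c) every reachable BSCC of the thick graph of
  $\A\ltimes\B$ is accepting.
\end{thm}

\section{Well-paced automata and resonances}\label{sec:res}

\subsection{Well-paced automata}

\begin{defi}\label{def:paced}
  A location is \emph{persistent} if all its outgoing edges have the same
  upper bounds. A cycle of edges is \emph{slow} if it resets some clock and
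  has a lower bound with a positive constant on that clock. An automaton is
  \emph{strongly non-Zeno} if all its simple cycles are slow. It is
  \emph{well-paced} if all simple cycles through a non-persistent location
  are slow.
\end{defi}

In a bounded state at a persistent location, all non-empty windows have the
same right endpoint, which we call the \emph{deadline}. This is the
situation when the only effective upper bounds come from the invariant of
the location. Note also that any timed automaton becomes strongly non-Zeno,
at the cost of one clock, once a positive minimal delay is imposed between
transitions.

\begin{lem}\label{lem:pace}
  In a time interval of length less than $1$, a run of a well-paced
  automaton fires at most $(k+1)|L|$ transitions from non-persistent
  locations. If the automaton is strongly non-Zeno, this bound holds for
  all transitions outside the sink.
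\end{lem}

\begin{proof}
  Suppose that all simple cycles through $\ell$ are slow. A part of the run
  between consecutive visits to $\ell$ contains the edges of such a cycle,
  so it resets a clock and bounds it from below. Among $k+1$ such parts,
  two use the same clock. At least one time unit separates the reset in the
  earlier part from the test in the later one.
\end{proof}

\subsection{Resonances}
Let $\Lo$ be the set of positive constants in the lower bounds of $\A$, and
$\Up$ the set of constants in its upper bounds.

\begin{defi}
  For $S\subseteq\IR$, let $\langle S\rangle$ be the least set
  $P\supseteq S$ such that
  \[
    (P+\Lo)\cap(P+\Up)\subseteq P .
  \]
  The automaton $\A$ is \emph{resonant} if $0\in\Up$, or if
  $\langle S\rangle$ is infinite for some set $S$ of at most $k+1$ reals.
\end{defi}

Resonance is invariant under a change of time unit. If $\A$ is
non-resonant then $\Lo\cap\Up=\emptyset$, since otherwise
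$\langle\{0\}\rangle$ is infinite.

\begin{lem}\label{lem:short}
  If $\A$ is resonant and $0\notin\Up$, then
  \[
    C-C'=D-D'\neq0
  \]
  for some sums $C,C'$ of at most $(k+1)^2$ elements of $\Up$ and some sums
  $D,D'$ of at most $(k+1)^2$ elements of $\Lo$ (repetitions and empty sums
  are allowed).
\end{lem}

\begin{proof}
  Let $|S|\le k+1$ with $\langle S\rangle$ infinite. Starting from $S$, add
  elements one at a time until there are $(k+1)^2+1$ of them. Tracing an
  element $p$ back through upper constants gives $p=a+C$ with $a\in S$.
  Tracing it back through lower constants gives $p=b+D$ with $b\in S$. Both
  sums have at most $(k+1)^2$ terms. Two distinct elements $p,p'$ have the
  same pair $(a,b)$, and then $p-p'=C-C'=D-D'$.
\end{proof}

\begin{exa}
  Let $k=2$. The constants $\Lo=\{2\}$, $\Up=\{3\}$ are resonant, because
  $\langle\{0,1,2\}\rangle=\IN$. The constants $\Lo=\{200\}$,
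  $\Up=\{301\}$ are not, by Lemma~\ref{lem:short}.
\end{exa}

\begin{rem}
  Resonance is decidable. The generating rule acts separately on each class
  modulo $1$, so we may take $S\subseteq\IZ$. If $0\notin\Up$, membership
  of an integer in $\langle S\rangle$ depends only on its membership in $S$
  and on which of the $M$ preceding integers are in $\langle S\rangle$. The
  question is thus a cycle search in a finite graph.
\end{rem}

We can now state the main result. Its hypotheses concern $\A$ alone.

\begin{thm}\label{thm:main}
  Let $\A$ be a well-paced, non-resonant stochastic timed automaton
  satisfying (U). Then $\A$ is almost-surely fair, and so is $\A\ltimes\B$
  for every specification $\B$.
\end{thm}

\section{Why are non-resonant automata fair?}\label{sec:proof}

We fix $\A$ and $\B$ as in Theorem~\ref{thm:main}; a trivial $\B$ gives the
claim for $\A$. States and runs are those of $\A\ltimes\B$, whose largest
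constant is written $M'$. Windows, deadlines, persistence and the sets $X$,
$\Lo$, $\Up$ refer to $\A$.

\subsection{Separated states and Zeno runs}
For $s=(\ell,v)$, let $V(s)$ consist of $0$ and of the clock values that
are at most $M'$. The \emph{separation} of $s$ is
\[
  \sep(s)=\min\bigl(\{1\}\cup
  \{\mathrm{dist}(a-b,\IZ)\mid a,b\in V(s),\ a-b\notin\IZ\}\bigr).
\]
Write $s_0,s_1,\dots$ for the states of a run. Theorem~\ref{thm:main}
follows from three statements, each valid from every initial state.

\begin{prop}\label{prop:sep}
  Almost every run with $\limsup_n\sep(s_n)>0$ is fair.
\end{prop}

\begin{prop}\label{prop:zeno}
  Almost every Zeno run is fair.
\end{prop}

\begin{prop}\label{prop:key}
  Almost every non-Zeno run satisfies $\limsup_n\sep(s_n)>0$.
\end{prop}

The first two are proved in Appendix~\ref{app:proof}. The rest of this
section proves the third.

\subsection{Families of critical runs}
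Let $G_\varepsilon$ be the set of non-Zeno runs all of whose states have
separation at most $\varepsilon$, and put
\[
  \esc(s)=\inf\{\varepsilon>0\mid\Prob_s(G_\varepsilon)\ge1-\varepsilon\}.
\]
A small value means that runs from $s$ are unlikely to escape convergence.
Note that $\sep(s)\le\esc(s)$.

\begin{lem}\label{lem:esc}\leavevmode
  \begin{enumerate}
  \item If Proposition~\ref{prop:key} fails, then $\inf_s\esc(s)=0$.
  \item Let $\esc(s)<\varepsilon$, let $\nu$ be a stopping time, and let
    $Z\subseteq\{\nu<\infty\}$ be an event determined at time $\nu$ with
    $\Prob_s(Z)\ge\eta$. Then some run in $Z$ has
    $\esc(s_\nu)\le\varepsilon/\eta$.
  \item On unbounded states, $\esc$ is bounded away from $0$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (1) Given $\varepsilon$, there is $m$ such that, with positive
  probability, the suffix from $s_m$ is in $G_\varepsilon$. By L\'evy's
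  law, this event has conditional probability above $1-\varepsilon$ after
  some prefix of length $n\ge m$. As $G_\varepsilon$ is closed under
  suffixes, the Markov property gives $\esc(s_n)\le\varepsilon$.

  (2) For the same reason,
  $\varepsilon\ge\Prob_s(\neg G_\varepsilon)\ge
  \mathbb{E}_s[\mathbf{1}_Z\,\Prob_{s_\nu}(\neg G_\varepsilon)]$. So some
  run in $Z$ has $\Prob_{s_\nu}(\neg G_\varepsilon)\le\varepsilon/\eta$.

  (3) By (U), a delay in $(M',M'+1)$ has probability bounded below, and it
  leads to a state of separation $1$.
\end{proof}

Assume that Proposition~\ref{prop:key} fails, and take states $s^i$ with
$\esc(s^i)\to0$. Place each of them at date $0$. After passing to a
subsequence, they have the same location and each reset date converges in
$[-\infty,0]$. Let $S$ consist of $0$ and of the finite limits of the reset
dates of the clocks in $X$. As $\A$ is non-resonant, the set
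\[
  P=\langle S\rangle
\]
is finite.

\begin{defi}\label{def:family}
  A \emph{family} $\fam=(\rho^i)$ consists of finite runs $\rho^i$ from
  $s^i$, for $i$ in an infinite set, whose last states satisfy the
  following.
  \begin{enumerate}
  \item[(a)] Their values of $\esc$ tend to $0$.
  \item[(b)] They have the same location. Their current dates $t^i$ have a
    finite limit $\bar t$, called the \emph{date of the family}. Each
    sequence of reset dates $r^i_x$ has a limit
    $\bar r_x\in[-\infty,\bar t\,]$.
  \item[(c)] Suppose that one of these sequences of dates, $\theta^i$, has a
    limit $\bar\theta>0$ outside $P$. Then $\bar\theta\notin P+\IZ$, and
    each of these sequences whose limit is in $\bar\theta+\IZ$ equals
    $\theta^i$ for all $i$.
  \end{enumerate}
  An \emph{extension} of $\fam$ is a family obtained by passing to a
  subsequence and prolonging the runs.
\end{defi}

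The states $s^i$ themselves form a family. By Lemma~\ref{lem:esc}(3), we
may assume that the last states of a family are bounded. When prolonging
runs, we restore (b) by passing to a subsequence without further mention.
New dates whose limit is in $P$ never violate (c).

Condition (c) is used through the following fact.
\begin{equation}\tag{$*$}\label{eq:star}
  \text{If two of $\bar t$ and the $\bar r_x$ ($x\in X$) differ by a
    non-zero integer, then both are in $P$.}
\end{equation}
Indeed, such a limit belongs to $S$ if it is not positive, and otherwise
(c) applies. In particular, suppose that $\bar r_x+c=\bar r_y+d$ is finite,
with $x,y\in X$, $c\in\Up$ and $d\in\Lo$. Then $c\ne d$, so $\bar r_x$ and
$\bar r_y$ are in $P$, and hence
\begin{equation}\tag{$**$}\label{eq:two}
  \bar r_x+c=\bar r_y+d\in P .
\end{equation}

\begin{lem}\label{lem:moves}
  Let $\fam$ be a family.
  \begin{enumerate}
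  \item (Free move.) Let $e$ be an edge of $\A$, and $J$ an interval of
    positive length contained in the window of $e$ for infinitely many
    $i$. Then $\fam$ has an extension by the single edge $e$ whose date is
    in $J$.
  \item (Forced move.) If the lengths of all windows tend to $0$, then
    $\fam$ has an extension by one transition.
  \end{enumerate}
  One of the two moves is always available. If the location of $\fam$ is
  persistent and its deadlines tend to $\Delta$, then $\fam$ has extensions
  with dates arbitrarily close to $\Delta$, and a forced move leads to the
  date $\Delta$.
\end{lem}

\begin{proof}
  (1) Choose a compact interval $J'\subseteq J$ of positive length that
  avoids, modulo $1$, the set $P$ and the finite limits of the dates of
  $\fam$. By (U), the probability of firing $e$ at a date in $J'$ is
  bounded below. Lemma~\ref{lem:esc}(2) selects transitions for which (a)
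  holds. The choice of $J'$ gives (c).

  (2) Apply Lemma~\ref{lem:esc}(2) with $\nu=1$ and $\eta=1$. Along a
  subsequence the same edge is fired. By~\eqref{eq:window}, the limit $p$
  of the new dates equals some $\bar r_x+c$, and it also equals $\bar t$ or
  some $\bar r_y+d$. Thus $p\in P$, by~\eqref{eq:star} and $c\ge1$ in the
  first case and by~\eqref{eq:two} in the second. So (c) holds.

  If some window does not shrink to a point, it converges along a
  subsequence to an interval of positive length, and (1) applies to every
  non-degenerate compact interval in its interior. At a persistent
  location, the right endpoints of the non-empty windows tend to $\Delta$.
\end{proof}

In a move we may, and do, assume that all runs of the family take the same
edge of $\A\ltimes\B$.

\subsection{Making time progress}
Moves alone may fail to advance the date of a family beyond a deadline. The
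next lemma is the core of the proof.

\begin{lem}\label{lem:progress}
  Every family $\fam_0$ of date $t_0$ has an extension of date greater than
  $t_0+1/2$.
\end{lem}

\begin{proof}
  Suppose not. Let $\Gamma$ be the finite set of real numbers $\bar r_x+g$,
  where $x\in X$, $g\in\Lo\cup\Up$, and $\bar r_x$ is taken in $\fam_0$. A
  clock that is reset after $\fam_0$ reaches a constant of $\Lo\cup\Up$
  only at dates that are at least $t_0+1$ in the limit. By
  Lemma~\ref{lem:moves}, the limit deadline of an extension at a persistent
  location is at most $t_0+1/2$. It therefore belongs to $\Gamma$.

  To an extension of $\fam_0$ of date $\bar t$ we attach four integers:
  \begin{itemize}
  \item the number of added transitions that leave non-persistent
    locations;
  \item the number of clocks of $X$ reset by the added transitions;
  \item the numbers $|\Gamma\cap(-\infty,\bar t\,]|$ and
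    $|\Gamma\cap(-\infty,\bar t\,)|$.
  \end{itemize}
  For the first two we take the limit inferior in $i$. All four are
  bounded, the first by Lemma~\ref{lem:pace}, and none decreases under
  extension. Choose an extension $\fam$ that maximises their sum, and let
  $\bar t$ be its date. We may assume that the set $R\subseteq X$ of clocks
  reset since $\fam_0$ does not depend on $i$.

  A move is always available, so by maximality \emph{every extension of
  $\fam$ ends in a persistent location}. Also, no move from an extension of
  $\fam$ resets a clock of $X\setminus R$.

  \medskip\noindent\textbf{Step 1: $\bar t\notin\Gamma$.}
  Suppose that $\bar t\in\Gamma$. By maximality, every extension of $\fam$
  has date $\bar t$, and hence limit deadline $\bar t$. In particular
  $\bar t=\bar r_x+c$ for some $x\in X$ and $c\in\Up$, so $\bar t\in P$
  by~\eqref{eq:star}.

  Choose $0<\gamma<1/4$ with $\Gamma\cap(\bar t,\bar t+2\gamma]=\emptyset$.
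  Prolong $\rho^i$ at random until the first state that is unbounded, or is
  at a non-persistent location, or has a deadline above $\bar t+\gamma$.
  Every non-Zeno run stops, so stopping has probability tending to $1$.

  For large $i$, the deadlines met before stopping come from reset dates of
  $\rho_0^i$, so they are at most $\bar t+o(1)$, uniformly over the runs.
  All new dates therefore tend to $\bar t\in P$, and
  Lemma~\ref{lem:esc}(2) yields an extension of $\fam$ made of stopped
  runs. Its last states are bounded. So its location is non-persistent or
  its limit deadline is at least $\bar t+\gamma$, a contradiction.

  \medskip\noindent\textbf{Step 2: the family loops before a deadline $T$.}
  The limit deadline of $\fam$ is in $\Gamma\cap(\bar t,t_0+1/2]$. Let $T$
  be the least element of this set. By maximality, every extension of
  $\fam$ has its date in $[\bar t,T)$. By Lemma~\ref{lem:moves}, it then
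  has limit deadline exactly $T$, and its windows do not all shrink to
  points.

  Call an edge of $\A$ \emph{open} if each of its lower bounds, on a clock
  $y$ with a constant $d>0$, satisfies $y\notin R$ and $\bar r_y+d<T$. The
  last inequality is equivalent to $\bar r_y+d<\bar t$. In an extension of
  $\fam$, a window that does not shrink belongs to an open edge.
  Conversely, from an extension of date $t'$ obtained from $\fam$ by free
  moves, any outgoing open edge can be fired by a free move in any
  non-degenerate compact subinterval of $(t',T)$.

  Let $K$ be the set of locations of $\A$ reachable through open edges from
  the location of $\fam$. Each $\ell\in K$ is the location of such an
  extension. Hence:
  \begin{itemize}
  \item $\ell$ is persistent and has an outgoing open edge;
  \item its open edges reset only clocks of $R$;
  \item its edges have an upper bound with constant $c$ on a clock
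    $x\notin R$ such that $\bar r_x+c=T$.
  \end{itemize}

  \medskip\noindent\textbf{Step 3: $T\in P$.}
  By~\eqref{eq:two}, it suffices to find $y\in X\setminus R$ and $d\in\Lo$
  with $\bar r_y+d=T$. Suppose that there are none. Then there is
  $\gamma>0$ such that, for large $i$, no prolongation of $\rho^i$ fires a
  non-open edge of $\A$ before date $T+\gamma$.

  As long as a prolongation fires only open edges, it stays in $K$ and
  resets no clock of $X\setminus R$. Unless it is blocked, its next
  transition then has date at most $T+o(1)$, and so uses an open edge
  again. Hence every infinite prolongation is Zeno or reaches a blocking
  state. By (a), the latter has probability tending to $1$. This
  contradicts parts (2) and (3) of Lemma~\ref{lem:esc}.

  \medskip\noindent\textbf{Step 4: passing to the limit.}
  By free moves along open edges, build successive extensions
  $\fam_1,\fam_2,\dots$ of $\fam$ whose dates tend to $T$. There is $m_0$
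  such that each clock of $\A\ltimes\B$ is either reset by infinitely many
  of these moves, or by none after $\fam_{m_0}$.

  For $m\ge m_0$, choose increasing indices $i_m$ such that the last state
  of $\rho_m^{i_m}$ has $\esc\le1/m$, and such that those of its dates that
  have finite limits in $\fam_m$ are within $1/m$ of these limits. Consider
  the diagonal sequence $(\rho_m^{i_m})_m$. Each of its sequences of dates
  is either inherited from $\fam_{m_0}$ or tends to $T$. Since $T\in P$,
  condition (c) holds. We obtain an extension of $\fam$ of date $T$,
  contradicting Step~2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
  If the proposition fails, finitely many applications of
  Lemma~\ref{lem:progress} give a family of date $\bar t>\max P+M'$. For
  large $i$, every clock of value at most $M'$ has
  $\bar r_x\ge\bar t-M'>\max P\ge0$. Consider the reset dates of these
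  clocks, together with the current date. By (c), any two of them are
  either equal, or have limits whose difference is not an integer. The
  separation of the last states is therefore bounded away from $0$. As
  $\sep\le\esc$, this contradicts (a).
\end{proof}

\section{Application to generic and perturbed automata}\label{sec:appli}

\subsection{Generic constants}
A \emph{skeleton} is a timed automaton whose constants are all replaced by
parameters, which range over positive integers. A parameter may occur
several times, but either only in lower bounds or only in upper bounds. For
instance, each constraint may have its own parameter.
Definition~\ref{def:paced} applies to skeletons, and every instance of a
well-paced skeleton is well-paced.

\begin{thm}\label{thm:generic}
  Consider a well-paced skeleton with $k$ clocks and $m$ parameters. Let
  each parameter range over a set of $H$ positive integers. All but a
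  fraction at most
  \[
    (m+1)^{4(k+1)^2}/H
  \]
  of the instances are non-resonant. These instances are almost-surely fair
  for all weights and all distributions satisfying (U).
\end{thm}

\begin{proof}
  A resonant instance satisfies a relation $C-C'=D-D'\ne0$ as in
  Lemma~\ref{lem:short}. There are at most $(m+1)^{(k+1)^2}$ choices for
  each of the four sums of parameters. The two sides involve disjoint sets
  of parameters and are non-zero, so the linear equation is non-trivial. It
  holds for at most a fraction $1/H$ of the instances.
  Theorem~\ref{thm:main} concludes the proof.
\end{proof}

The unfair instances thus lie on finitely many hyperplanes, which depend
only on $k$ and on the two sets of parameters. Randomising
$O(k^2\log(m+1)+\log(1/\varepsilon))$ low-order bits of each constant
avoids these hyperplanes with probability $1-\varepsilon$.

\subsection{Imprecise guards}
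For a rational $0<\delta<1$, the \emph{enlargement} $\A_\delta$ replaces
each upper bound with constant $c$ by $x\le c+\delta$, and each lower bound
with constant $d$ by $x\ge d-\delta$ (the bound is dropped if $d=0$). This
is the standard model of imprecise clocks~\cite{Pur00,DDMR08}. It preserves
well-pacedness and strong non-Zenoness.

The constants of $\A_\delta$ may satisfy short relations, so
Lemma~\ref{lem:short} does not suffice here.

\begin{thm}\label{thm:enlarge}
  Let $\A$ be a timed automaton with $k$ clocks and integer constants, and
  let $0<\delta<1/(2k+2)$ be rational. Then $\A_\delta$ is non-resonant. If
  $\A$ is well-paced, $\A_\delta$ is almost-surely fair for all weights and
  all distributions satisfying (U).
\end{thm}

\begin{proof}
  The upper constants of $\A_\delta$ are positive. Let $|S|\le k+1$. After
  a translation, the fractional parts of the elements of $S$ lie in
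  $J=[0,1-\frac1{k+1}]$. We show by induction that this holds for all of
  $\langle S\rangle$.

  Let $p=a+c+\delta=b+d-\delta$, where $c,d$ are integers and the
  fractional parts $\{a\},\{b\}$ are in $J$. Then $\{b\}-\{a\}$ is
  congruent to $2\delta$ modulo $1$, and its absolute value is less than
  $1-2\delta$. So $\{b\}=\{a\}+2\delta$, and $\{p\}=\{a\}+\delta\in J$.

  Each step through an upper constant thus adds $\delta$ to the fractional
  part. Every element of $\langle S\rangle$ is therefore an element of $S$
  plus at most $1/\delta$ upper constants, and $\langle S\rangle$ is
  finite.
\end{proof}

Relative errors have the same effect.

\begin{cor}
  Let $\A$ be well-paced with $0\notin\Up$, and let
  $0<\varepsilon<1/(2(k+1)^2M)$ be rational. Multiply the upper constants by
  $1+\varepsilon$ and the lower constants by $1-\varepsilon$. The resulting
  automaton is non-resonant, hence almost-surely fair under (U).
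\end{cor}

\begin{proof}
  Otherwise Lemma~\ref{lem:short} gives $(1+\varepsilon)a=(1-\varepsilon)b$
  with integers $0<a<b\le(k+1)^2M$. Then
  $\varepsilon=(b-a)/(a+b)\ge1/(2(k+1)^2M)$.
\end{proof}

\subsection{Well-pacedness cannot be dropped}
Consider the following skeleton, with clocks $a,b_0,b_1$, locations
$\ell_0,\ell_1$ and parameters $c,d$. For $j\in\{0,1\}$ it has a
\emph{loop} and an \emph{exit}:
\[
  \ell_j\xrightarrow{\ b_j\le c,\ \ b_{1-j}:=0\ }\ell_j ,
  \qquad\qquad
  \ell_j\xrightarrow{\ b_j\ge d\ \wedge\ a\le c,\ \ a:=0\ }\ell_{1-j}.
\]

\begin{prop}\label{prop:cex}
  Whenever $c<d<2c$, there are distributions satisfying (U) for which this
  automaton is not almost-surely fair.
\end{prop}

These pairs $(c,d)$ have asymptotic density $1/4$, and almost all of them
are non-resonant. So both Theorem~\ref{thm:main} and
Theorem~\ref{thm:generic} fail without well-pacedness. The reason is that a
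narrow exit window lying beyond the end of the loop's window makes the loop
run almost to that end. The loop then imitates an equality guard. The proof
is in Appendix~\ref{app:cex}.

\section{Decidability and complexity}\label{sec:algo}

Constants are written in binary, and initial clock values are rational.

\begin{thm}\label{thm:decide}
  Consider well-paced, non-resonant stochastic timed automata satisfying
  (U), and properties given by specifications or by \textsf{LTL} formulas.
  \begin{enumerate}
  \item[(i)] Almost-sure and large satisfaction coincide. They do not
    depend on the weights or on the distributions.
  \item[(ii)] On such inputs, almost-sure model-checking is
    \PSPACE-complete. It is hard already for reachability.
  \item[(iii)] If the weights are rational and the distributions are
    uniform, or exponential with rational rates, the probability of the
    property can be computed to any precision.
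  \end{enumerate}
\end{thm}

\begin{proof}
  An \textsf{LTL} formula is equivalent to an untimed specification, so (i)
  follows from Theorems~\ref{thm:main} and~\ref{thm:source}.

  For (ii), regions have polynomial size and thick edges are recognisable
  in polynomial space. Condition (c) of Theorem~\ref{thm:source} is thus
  decided by reachability queries in polynomial space. For an \textsf{LTL}
  formula, that condition says that the thick graph of $\A$, seen as a
  finite Markov chain, satisfies the formula almost surely. This is
  decidable in space polynomial in the formula and polylogarithmic in the
  chain~\cite{CY95}. Hardness is shown in Appendix~\ref{app:hard}.

  For (iii) we use the path enumeration scheme, as in~\cite{BBBC18}. The
  probability of a finite thick path is the integral, over a relatively
  open rational polyhedron, of an explicit non-negative continuous
  function. So it can be approximated from below. The same is then true of
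  the probabilities of reaching an accepting BSCC and of reaching a
  rejecting one. By Theorem~\ref{thm:main}, these are the probabilities of
  the property and of its negation. We stop when the two lower bounds add
  up to at least $1-\varepsilon$.
\end{proof}

Theorems~\ref{thm:enlarge} and~\ref{thm:decide} settle the problem for
$\A_\delta$ when $\delta$ is given. However, the thick graph of $\A_\delta$
grows as $\delta$ decreases, and almost-sure satisfaction has no evident
monotonicity in $\delta$. The verdict stabilises nonetheless.

\begin{thm}\label{thm:limit}
  Let $\A$ be a strongly non-Zeno timed automaton, started with all clocks
  at $0$, and let $\B$ be an untimed specification. One can compute in
  polynomial time a rational $\delta_0>0$ with the following property.
  Whether $\A_\delta$ satisfies $\B$ almost surely is the same for all
  rational $0<\delta\le\delta_0$, all weights, and all distributions
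  satisfying (U). Deciding this common verdict is \PSPACE-complete.
\end{thm}

The automaton $\A$ may be resonant and may have blocking states. The proof,
in Appendix~\ref{app:limit}, shows that each reachable BSCC of $\A_\delta$
outside the sink comes arbitrarily close to a state with integer clock
values. There are finitely many such states up to equivalence, and what can
be reached from them does not depend on $\delta\le\delta_0$.

\section{Conclusion}
For well-paced automata under (U), the thick graph can give a wrong answer
only when the constants are resonant. Resonant constants lie on finitely
many hyperplanes, and any small enlargement of the guards removes the
resonance. The correspondence between probability and topology found
in~\cite{BBB14} is therefore the typical situation in this class, for any
number of clocks.

We have not decided the problem for resonant automata in the exact
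semantics. Two further questions arise. The skeleton of
Proposition~\ref{prop:cex} repeats its parameters, and we do not know
whether almost all instances of an arbitrary skeleton are fair when every
constraint has its own parameter. Also, the proof of
Theorem~\ref{thm:main} is by compactness, so it gives no bound on the
running time of the approximation in Theorem~\ref{thm:decide}(iii).

\appendix

\section{Details for Section~\ref{sec:proof}}\label{app:proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
  Let $s=(\ell,v)$ have separation at least $\sigma>0$, and let $f$ be a
  thick edge from its region. We claim that, with probability bounded below
  in terms of $\sigma$, the next transition follows $f$ and reaches a state
  of separation at least $\sigma/3$.

  The region of $v+\tau$ changes only at $\tau=0$ and at the instants
  $m-v(x)\ge0$ with $m\le M'$ an integer. Distinct instants are at least
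  $\sigma$ apart. Suppose that $I(s)$ has positive length. Then the delays
  of $f$ include the open interval between two consecutive instants, or
  after the last one. Take $\tau$ in that interval, at a distance between
  $\sigma/3$ and $2\sigma/3$ from its left end. By (U) this has probability
  bounded below, and every value $v(x)+\tau\le M'$ is at distance at least
  $\sigma/3$ from $\IZ$. If instead $I(s)$ is finite, it has at most $|E|$
  points, so (U) applies to each. The delay is then one of the instants
  above, and the separation does not decrease. In both cases the edge is
  chosen with probability at least $w_0$, which proves the claim.

  By iteration, there is $\eta(\sigma)>0$ such that every thick edge
  reachable in the thick graph from the region of $s$ is eventually taken
  with probability at least $\eta(\sigma)$. Consider a run of the thick
  graph that visits infinitely often both the source of a thick edge $f$
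  and states of separation at least $\sigma$. The edge $f$ is reachable
  from all its states. By L\'evy's law, almost every such run takes $f$
  infinitely often. We conclude by a union over $f$ and rational $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeno}]
  Consider a Zeno run, with dates $t_n$ tending to $T$. By
  Lemma~\ref{lem:pace} its locations are eventually persistent, so $I(s_n)$
  is eventually an interval. Let $\beta_n=\sup I(s_n)$. If
  $\beta_n\ge\gamma$, where $0<\gamma\le1$, then (U) bounds from below the
  probability of a delay of at least $\gamma/2$. Hence $\beta_n\to0$ on
  almost every Zeno run.

  Let $\Gamma$ be the finite set of dates $r+m$, where $r$ is the final
  reset date of a clock that is reset finitely often and
  $m\in\{0,\dots,M'\}$. For large $n$, these clocks are no longer reset,
  the other clocks have reset dates above $T-1/2$, and
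  $\Gamma\cap[t_n,T)=\emptyset$. The deadline $t_n+\beta_n$ has the form
  $r_x+c$ with $c\ge1$, and it tends to $T$. So for large $n$ it is in
  $\Gamma$, and then it equals $T$.

  For such $n$, we have $I(s_n)\subseteq[0,T-t_n]$, and all delays in
  $(0,T-t_n)$ lead to the same region. Either $I(s_n)$ is a single point or
  that region is reached with probability $1$. In both cases every thick
  edge from $s_n$ has probability at least $w_0$. L\'evy's law gives
  fairness.
\end{proof}

\section{Details for Section~\ref{sec:appli}}\label{app:cex}

\begin{proof}[Proof of Proposition~\ref{prop:cex}]
  When $I(s)$ has positive length, let $\mu_s$ have a density proportional
  to $1$ on the window of the loop and to $\kappa$ on the window of the
  exit, for a constant $0<\kappa<1$. These windows are disjoint because
  $c<d$. In other states let $\mu_s=\lambda_s$. Then (U) holds.

  Put $g=2c-d$. Suppose that $\ell_j$ is entered with $a=0$ and
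  $b_j=d-c+W$, where $0<W<g$. The loop has the delays $[0,g-W]$ and the exit
  has the delays $[c-W,c]$. For $0<r\le g-W$, consider the first transition
  that falls either in the last $r$ time units of the loop's window or in
  the exit's window. It is the exit with probability
  $\kappa W/(\kappa W+r)$.

  The visit can thus be described by two independent variables: $V$,
  uniform on $[0,1]$, and $Y\ge0$, with $\Prob(Y>y)=1/(1+y)$. The loop is
  fired at least once if and only if $W(1+\kappa Y)<g$. In that case it is
  last fired $\kappa WY$ before the end of its window. The exit is fired
  $VW$ after the start of its own window. The next location is then entered
  with
  \[
    W'=W(V+\kappa Y)<g .
  \]

  As $\kappa\to0$, $\mathbb{E}\log(V+\kappa Y)$ tends to
  $\mathbb{E}\log V=-1$. Fix $\kappa$ so that this expectation is negative.
  For independent copies $(V_n,Y_n)$, the products
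  $\Pi_n=\prod_{i<n}(V_i+\kappa Y_i)$ then decay exponentially almost
  surely. Also $Y_n\le n^2$ for all large $n$, by the Borel--Cantelli
  lemma. So $\sup_n\Pi_n(1+\kappa Y_n)$ is almost surely finite.

  For a small enough initial $W$, it follows that with positive probability
  there are infinitely many visits and each begins with the loop. On almost
  all these runs, some region with $a=0$ is visited infinitely often and is
  never left by the exit. The exit yields a thick edge from that region, so
  the runs are unfair.
\end{proof}

\section{Details for Section~\ref{sec:algo}}

\subsection{Stabilisation of the verdict}\label{app:limit}
We prove Theorem~\ref{thm:limit}, apart from hardness. The product with an
untimed specification commutes with enlargement and preserves strong
non-Zenoness, so we replace $\A$ by this product. Define the \emph{outcome}
of a run to be the location in which it is blocked or, if there is none,
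the set of locations it visits infinitely often. The outcome determines
acceptance. It suffices to show that the outcomes of positive probability
do not depend on $\delta\le\delta_0$, on the weights or on the
distributions. Theorems~\ref{thm:enlarge} and~\ref{thm:decide}, applied to
$\A_{\delta_0}$, then give the upper bound. Below, finite runs do not enter
the sink.

\paragraph{Corners and strict runs.}
The distance between two states with the same location is
\[
  \max_x\bigl|\min(v(x),M+1)-\min(v'(x),M+1)\bigr| .
\]
A \emph{corner} is a state with clock values in $\{0,\dots,M+1\}$. Let $s$
and $s'$ be at distance at most $\gamma$, with $\delta+\gamma<1$. The
delays and edges of a run of $\A_\delta$ from $s$ can be \emph{replayed}
from $s'$ as a run of $\A_{\delta+\gamma}$. Corresponding states remain
within distance $\gamma$, and are at distance $0$ after $M+1$ time units.

A run of $\A_\delta$ is \emph{strict} if its delays are positive and it
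satisfies all its guards with strict inequalities. It remains strict when
replayed from a close enough state. The runs from $s$ along given edges
form a convex polyhedron. If one of them is strict, the strict ones form an
open set that is dense in the polyhedron. Let $\Reach_\delta(s)$ be the set
of states reached from $s$ by strict runs, including the empty run. Let
$\Loc_\delta(s)$ be the set of their locations, and $\Blk_\delta(s)$ the
set of locations of the blocking ones.

A state is \emph{generic} if no two of the numbers $0$ and $v(x)$ differ by
an element of $\IZ+\{\delta,2\delta\}$. Corners are generic when
$\delta<1/2$. In a generic state no window is a single point. Hence, from a
generic state, almost every run is strict and has only generic states, until
it is blocked. It follows that an open set is reached from a generic $s$
with positive probability if and only if it meets $\Reach_\delta(s)$. The
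set of blocking states is open.

\paragraph{The choice of $\delta_0$.}
We use the reachability case of the main theorem of~\cite{BMS11}.

\begin{thm}[\cite{BMS11}]\label{thm:bms}
  There is a polynomial $\pi$ such that the following holds for every timed
  automaton $\mathcal C$, started with all clocks at $0$. If a location is
  reachable in $\mathcal C_\varepsilon$ for some
  $0<\varepsilon\le2^{-\pi(|\mathcal C|)}$, it is reachable in
  $\mathcal C_\varepsilon$ for every $\varepsilon>0$.
\end{thm}

For corners $q,q'$, write $q\to q'$ if for every $\varepsilon>0$ some run of
$\A_\varepsilon$ from $q$ ends within $\varepsilon$ of $q'$. Let $\Loc(q)$
be the set of locations that are reachable from $q$ in $\A_\varepsilon$ for
every $\varepsilon>0$. There is $\varepsilon_0\le1/2$, of polynomial
bit-size, such that in both definitions it suffices to check
$\varepsilon=\varepsilon_0$.

To see this, add a clock $z$. Add a prefix that resets each $x$ when
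$z=M+1-q(x)$, and enters $\A$ when $z=M+1$. Reset $z$ on entering $\A$ and
on every edge of $\A$. Add a final edge that tests $z=0$ and the values of
$q'$, reading $M+1$ as ``at least $M+1$''. Under enlargement by
$\varepsilon$, the prefix can produce $q$ exactly and the test accepts every
state within $\varepsilon$ of $q'$. Each of the two introduces an error of
at most $2\varepsilon$. Theorem~\ref{thm:bms} and replay give the claim.

By the proof of Lemma~\ref{lem:pace}, we can compute $n$, of polynomial
bit-size, such that $n$ transitions of $\A_\delta$ always last more than
$(3k+1)(M+1)$ when $\delta\le1/2$. Put
\[
  m=n+k+2,\qquad \delta_0=\frac{\varepsilon_0}{(k+1)m},
\]
and let $0<\delta\le\delta_0$ be rational.

\begin{lem}\label{lem:near}
  If $s$ is within $\delta/2$ of a corner $q$, then
  $\Loc_\delta(s)=\Loc(q)$. Moreover, $q\to q'$ if and only if $q'$ is in
  the closure of $\Reach_\delta(q)$.
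\end{lem}

\begin{proof}
  A run of $\A_\delta$ from $s$ replays from $q$ in $\A_{2\delta}$, and
  $2\delta\le\varepsilon_0$. Conversely, a run of $\A_\varepsilon$ from $q$
  with $\varepsilon<\delta/2$ replays from $s$. It becomes a strict run of
  $\A_\delta$ when its delays are slightly increased. Taking $s=q$ gives
  the second claim.
\end{proof}

\paragraph{Changing offsets.}
A run of $\A_\delta$ is a solution of constraints
$\theta-\theta'\le a+b\delta$ between dates, with $a\in\IZ$ and
$b\in\{0,1\}$. The only constraints in which $\theta$ comes later in the
run than $\theta'$ are the upper bounds of guards, and these have $b=1$.

Suppose that the dates are written $\theta=[\theta]+\varphi(\theta)$, with
$[\theta]\in\IZ$ and with \emph{offsets} $\varphi(\theta)$ in an interval
of length less than $1-\delta$. Each constraint then implies
$[\theta]-[\theta']\le a$. Call it \emph{tight} if equality holds. New
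offsets, lying in an interval of length at most $1$, give a run again
provided that
\begin{equation}\label{eq:tight}
  \varphi(\theta)-\varphi(\theta')\le b\delta
  \quad\text{for every tight constraint.}
\end{equation}
Solutions of~\eqref{eq:tight} are closed under pointwise minimum, and under
composition with a non-decreasing $1$-Lipschitz map.

\begin{lem}\label{lem:attract}
  If $s$ is generic and $\Blk_\delta(s)=\emptyset$, then the closure of
  $\Reach_\delta(s)$ contains a corner.
\end{lem}

\begin{proof}
  The \emph{recent} dates of a state are its current date and the reset
  dates of the clocks of value less than $M+1$. The other clocks satisfy
  every lower bound and no upper bound until they are reset, so we ignore
  their dates. The \emph{width} of a state is the least $w$ such that,
  after a translation, its recent dates lie in $\IZ+[0,w]$. It is at most
  $1-1/(k+1)$.

  Translate the dates of $s$ in this way, and take a strict run of $n$
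  transitions from $s$. As $1-w>(n+1)\delta$, some open subinterval of
  $(w,1)$ of length greater than $\delta$ avoids the new dates modulo $1$.
  So all dates have offsets in an interval of length less than $1-\delta$
  that contains $[0,w]$.

  Project the offsets onto $[0,w]$. This preserves~\eqref{eq:tight} and
  does not move the recent dates of $s$. Next, raise the offset of each new
  date to at least $\min(\delta,w)$. This also preserves~\eqref{eq:tight}.
  The only case to check has $\theta$ new and $\theta'$ a date of $s$, and
  there $b=1$ and $\varphi(\theta')\ge0$.

  The resulting run lasts more than $M+2$, so the recent dates of its last
  state are all new. That state has width at most $\max(w-\delta,0)$. The
  run is a limit of strict runs that end in generic states. By repeating
  the argument, we find states of arbitrarily small width in
  $\Reach_\delta(s)$. A state of width $w$ is within $w$ of a corner, and
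  there are finitely many corners.
\end{proof}

\begin{lem}\label{lem:block}
  For each corner $q$, the set $\Blk(q)=\Blk_\delta(q)$ does not depend on
  $\delta\le\delta_0$.
\end{lem}

\begin{proof}
  A state at date $t$ is blocking when every outgoing edge has a
  \emph{reason} to have an empty window, of one of the forms
  \[
    t-r_x>c+\delta \qquad\text{or}\qquad r_y-r_x>c-d+2\delta .
  \]
  Let $\Short(q)$ be the set of locations in which some strict run from $q$
  with at most $n$ transitions is blocked. Once the edges and reasons are
  fixed, such a run is a solution of strict difference constraints on at
  most $n+1$ dates. The system is solvable if and only if all simple cycles
  of its constraint graph have positive weight. These weights have the form
  $a+b\delta$ with integers $a,b$ and $|b|\le2(n+1)<1/\delta_0$. Their
  signs, and hence $\Short(q)$, do not depend on $\delta$. It remains to
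  prove that
  \[
    \Blk_\delta(q)=\bigcup_{q\to q'}\Short(q').
  \]
  The inclusion $\supseteq$ follows from Lemma~\ref{lem:near} and replay.

  For the converse, note that $q\to q$. So let $\rho$ be a strict run from
  $q$, starting at date $0$, that is blocked at date $t$ after more than $n$
  transitions. Let $\rho'$ consist of its last $n$ transitions, and let
  $t_*$ be the date at which $\rho'$ starts. Let $\Theta$ consist of $0$ and
  of all dates of the states of $\rho'$. As $|\Theta|\le m$, some open arc
  of $\IR/\IZ$ of length $1/m$ avoids $\Theta$.

  Let $f$ be the continuous function with $f(0)=0$ that has slope $m$ on
  this arc and slope $0$ elsewhere. It is non-decreasing and $m$-Lipschitz,
  it commutes with integer translations, and it maps $\Theta$ into $\IZ$.
  Applying $f$ to the dates of $\rho$ gives a run of $\A_{m\delta}$ from
  $q$. In this run, the image of $\rho'$ starts at distance $0$ from a
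  corner $q'$. As $m\delta\le\varepsilon_0$, we have $q\to q'$.

  For $\theta\in\Theta$ put $[\theta]=f(\theta)$. The offsets $\varphi$ lie
  in an interval of length $1-1/m<1-\delta$. Choose a non-decreasing
  $1$-Lipschitz map $\psi$ with values in $[0,3k\delta]$ that turns each gap
  $\gamma$ between consecutive offsets of the last state into
  $\min(\gamma,3\delta)$. Define
  \[
    h(\theta)=\delta\,\frac{\max(\theta-t_*,0)}{M+1},\qquad
    \varphi'(\theta)=\min\bigl(\psi(\varphi(\theta)),\,h(\theta)\bigr).
  \]
  The function $h$ satisfies~\eqref{eq:tight}, because it is non-decreasing
  and an upper bound relates dates at most $M+1$ apart. So $\varphi'$
  satisfies~\eqref{eq:tight} too. It vanishes on the dates of the first
  state of $\rho'$. We thus obtain a run $\rho''$ of $\A_\delta$ from $q'$
  with $n$ transitions.

  We check that $\rho''$ is blocked. For each outgoing edge choose a reason
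  $\theta-\theta'>a+b\delta$ that holds in $\rho$, of the first form if
  possible. Then $\theta\ge t-M$, so $h(\theta)\ge3k\delta$ and
  $\varphi'(\theta)=\psi(\varphi(\theta))$. We also have
  $[\theta]-[\theta']\ge a$. If this inequality is strict, the reason
  survives because $(3k+2)\delta<1$. Otherwise
  $\varphi(\theta)-\varphi(\theta')>b\delta$ with $b\le2$, and so
  \[
    \varphi'(\theta)-\varphi'(\theta')\ \ge\
    \psi(\varphi(\theta))-\psi(\varphi(\theta'))\ >\ b\delta .
  \]

  Finally, the same edges carry a strict run from $q'$: take all offsets to
  be $0$ and slightly increase the delays. By density, some strict run close
  to $\rho''$ is blocked. Its last location is therefore in $\Short(q')$.
\end{proof}

\begin{proof}[Proof of the stabilisation]
  Let $q_0$ be the initial state, which is a corner. The blocked outcomes of
  positive probability are the elements of $\Blk(q_0)$. By
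  Theorem~\ref{thm:enlarge}, the other outcomes of positive probability are
  the sets of locations of the reachable BSCCs outside the sink. We claim
  that $F$ is such a set if and only if there is a corner $q$ with
  \begin{equation}\label{eq:char}
    q_0\to q,\qquad \Blk(q)=\emptyset,\qquad
    \Loc(q')=F\ \text{ whenever } q\to q' .
  \end{equation}
  This condition involves neither $\delta$ nor the weights and
  distributions, so the claim completes the proof.

  Let $C$ be such a BSCC, with set of locations $F$. Take a generic
  $s\in\Reach_\delta(q_0)$ whose region is in $C$. Then
  $\Blk_\delta(s)=\emptyset$. Lemma~\ref{lem:attract} gives a corner $q$ in
  the closure of $\Reach_\delta(s)$, and $q_0\to q$ by
  Lemma~\ref{lem:near}. By replay, this closure contains
  $\Reach_\delta(q)$. Hence $\Blk(q)=\emptyset$, and the closure contains
  every $q'$ with $q\to q'$. The open ball of radius $\delta/2$ around such
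  a $q'$ is reached from $s$ with positive probability. So it contains a
  generic state $s'$ whose region is in $C$, and
  $\Loc(q')=\Loc_\delta(s')=F$.

  Conversely, let $q$ satisfy~\eqref{eq:char}, and let $C$ be a BSCC
  reachable from $q$. It lies outside the sink because $\Blk(q)=\emptyset$.
  The previous paragraph, applied from $q$, shows that its set of locations
  is $\Loc(q')$ for some $q'$ with $q\to q'$. This set is $F$.

  It remains to reach $C$ from $q_0$. Along some sequence of edges, a set of
  strict runs from $q$ of positive measure ends in $C$ after more than $M+1$
  time units. We may assume that these runs satisfy their guards with a
  common margin $\gamma>0$. They can be replayed from every state at
  distance less than $\gamma$ from $q$, and they then end in the same
  regions. Such states are reached from $q_0$ with positive probability, by
  Lemma~\ref{lem:near}. Hence so is $C$.
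\end{proof}

\subsection{Hardness}\label{app:hard}
We use the standard simulation of a deterministic linearly bounded Turing
machine, in a variant close to that of~\cite{BBB14}. The tape alphabet is
$\{\mathtt a,\mathtt b\}$. The automaton $\A$ has a clock $u$ and a clock
$x_j$ for each cell $j$. Its location records the control state and the
head position.

A \emph{round} starts with an edge that has guard $6\le u\le7$ and resets
$u$. It continues with one transition for each cell $j$, under the guard
$u\le1$. This transition reads $\mathtt a$ through the guard $x_j\le9$, or
$\mathtt b$ through the guard $x_j\ge10$. It resets $x_j$ exactly when the
new content of the cell is $\mathtt a$. The first round reads nothing and
writes the input, and each later round simulates one step. The halting
location has a loop with guard $6\le u\le7$ that resets $u$. Every cycle is
slow, so $\A$ is strongly non-Zeno.

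Let $\delta<1/4$. In $\A_\delta$, a cell that received $\mathtt a$ in the
previous round is read with $x_j\le8+2\delta$. A cell that received
$\mathtt b$ is read with $x_j\ge11-3\delta$. So exactly the correct edge is
enabled, whatever the delays, and no run is blocked. All runs reach the
halting location if the machine halts, and none does otherwise.

This proves hardness in Theorem~\ref{thm:limit}. For $\delta=1/(2k+3)$, the
automaton $\A_\delta$ is non-resonant by Theorem~\ref{thm:enlarge}, which
proves hardness in Theorem~\ref{thm:decide}. \qed

\end{document}
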